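# Consistency of quasi-posteriors via the convex hull of the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-posterior updates a prior with Wedderburn's quasi-likelihood, and is meant to be reliable whenever the mean and variance of the response are correctly specified. We ask whether this is so for the exponential variance function and for power variance functions of index above two, where the log-quasi-likelihood is not concave. The answer depends on the expected number $N(n)$ of vertices of the convex hull of the covariates. For bounded covariates and responses with comparable lower tails, consistency and asymptotic normality are both equivalent to $N(n)T(n)\to0$, where $T(n)$ is the probability that the saturated log-quasi-likelihood of one observation exceeds $n$. Their almost sure versions are equivalent to $\sum_n N(n)T(n)/n<\infty$. In heteroscedastic regression with covariates uniform on a cube, a finite error variance is therefore enough if and only if there are at most three covariates. With two or more Gaussian covariates, even Gaussian errors are not enough: the quasi-posterior escapes to infinity and gives every nonzero slope the wrong sign. A reweighted concave loss restores calibrated inference under two moments.

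## 1. Introduction

Quasi-likelihood (Wedderburn, 1974; McCullagh, 1983) allows a generalized linear model to be fitted without choosing a distribution for the response. For a link $g$ and a variance function $V$, it rests on the second-order conditions

$$
\mathbb E(Y_i\mid x_i)=\mu_i=g^{-1}(x_i^\top\beta),\qquad \operatorname{var}(Y_i\mid x_i)=\psi V(\mu_i). \tag{1}
$$

Agnoletto, Rigon and Dunson (2025) insert it in the generalized Bayes update of Bissiri et al. (2016). They prove that the resulting quasi-posterior is asymptotically normal and calibrated under regularity conditions. Much of the appeal of the method lies in the freedom to choose $V$. Their leading example is a linear regression with $V(\mu)=e^\mu$, and their Table 1 also lists $V(\mu)=\mu^\gamma$ with $\gamma>2$, which includes the inverse Gaussian variance. With the identity, log or logit link, according to the range of the mean, these are the only two entries of that table whose log-quasi-likelihood is not concave.

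A frequentist can sidestep nonconcavity by picking a consistent root of the estimating equation. A posterior cannot, because it integrates over the whole parameter space. Are conditions (1) enough for these quasi-posteriors to find the true parameter? If not, what else is needed?

Existing theory does not decide the matter. Results on quasi-likelihood estimators typically concern a suitable root (McCullagh, 1983; Small et al., 2000) or a compact parameter space (Gouriéroux et al., 1984). Results on generalized posteriors assume compactness (Chernozhukov and Hong, 2003), convexity of the loss, or separation of the empirical loss from its minimum away from the truth (Miller, 2021). Both Agnoletto et al. (2025) and Hadj-Amar and Jewson (2026) build on Miller's theorem. The classical way to verify separation is the domination condition of Wald (1949), refined by Kiefer and Wolfowitz (1956) and Perlman (1972). For $V(\mu)=e^\mu$ it asks for an exponential moment.

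On the negative side, Freedman and Diaconis (1982) showed that a nonconvex population risk can have the wrong minimizers, and Kiefer and Wolfowitz (1956) noted that one observation can make a normal mixture likelihood unbounded. In our setting the population risk is minimized only at the truth, and the quasi-likelihood of every sample is bounded.

In this paper we give matching sufficient and necessary conditions, both in probability and almost surely. They balance the lower tail of the response against the number of vertices of the random polytope spanned by the covariates, a link that appears to be new. On a polytopal design they replace Wald's exponential moment by a sharp polynomial one. We also show that the quasi-posterior is inconsistent in the heteroscedastic simulation model of Agnoletto et al. (2025, Section 5.1). This does not contradict their Theorem 3, but shows that its separation assumption fails in that model.

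## 2. Quasi-posteriors without concavity

### 2.1 Background on the two models

Let $(z_i,Y_i)$, $i\ge1$, be independent copies of $(z,Y)$, where $z\in\mathbb R^d$ has a density. Write $x_i=(1,z_i^\top)^\top$ and $\beta=(\alpha,\theta)$, with intercept $\alpha$ and slope $\theta$. Conditions (1) hold at $(\beta_0,\psi_0)$, and $\mu_0(z)$ denotes the true mean. We consider two models.

- **Exponential model:** $V(\mu)=e^\mu$ and $g(\mu)=\mu$, with $Y\in\mathcal M=\mathbb R$.
- **Power model:** $V(\mu)=\mu^\gamma$ for some $\gamma>2$ and $g(\mu)=\log\mu$, with $Y\in\mathcal M=(0,\infty)$.

In both, the arbitrary base point of Wedderburn's integral can be placed at $+\infty$. The log-quasi-likelihood is then $L_n(\beta)/\psi$, where

$$
L_n(\beta)=\sum_{i=1}^nQ\{Y_i,\mu_i(\beta)\},\qquad Q(y,\mu)=\int_\mu^\infty\frac{t-y}{V(t)}\,dt .
$$

The saturated value $W(y)=Q(y,y)=\max_\mu Q(y,\mu)$ is

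$$
W(y)=e^{-y}\qquad\text{or}\qquad W(y)=\frac{y^{2-\gamma}}{(\gamma-1)(\gamma-2)},
$$

respectively. Thus $W(y)$ is proportional to $e^{-\kappa g(y)}$, with $\kappa=1$ or $\kappa=\gamma-2$. Moreover,

$$
Q(y,\mu)=W(\mu)+W'(\mu)(y-\mu),\qquad\text{so that}\quad Q(y,\mu)\ge W(\mu)>0\ \text{ for }\mu\ge y. \tag{2}
$$

### 2.2 Quasi-posterior

Fix any $\psi>0$ and a proper prior density $p$ that is continuous and positive at $\beta_0$. The quasi-posterior is

$$
\Pi_n(d\beta)\propto p(\beta)\exp\{L_n(\beta)/\psi\}\,d\beta .
$$

It is proper because $L_n\le\sum_iW(Y_i)$. By (2), a flat prior would always make it improper.

We call $\Pi_n$ *consistent* if the mass of every neighbourhood of $\beta_0$ tends to one. Let

$$
\Delta=\mathbb E\,W\{\mu_0(z)\},\qquad J=\mathbb E\left[\frac{xx^\top}{V\{\mu_0(z)\}\,g'\{\mu_0(z)\}^2}\right].
$$

**Definition 1.** The quasi-posterior has the *Bernstein–von Mises property* if $L_n$ has a unique global maximizer $\hat\beta$ for large $n$, $\hat\beta\to\beta_0$, and the law of $\sqrt n(\beta-\hat\beta)$ under $\Pi_n$ converges in total variation to $\mathcal N(0,\psi J^{-1})$.

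This property implies consistency. Each may hold in probability or almost surely.

## 3. Connection with random polytopes

Call $z_i$ a *vertex* if it lies outside the convex hull of the other $n-1$ covariate vectors. A steep linear predictor can fit the response at a vertex exactly while overshooting all the others. By (2), the overshot observations contribute positive amounts to $L_n$.

**Proposition 1.** *If $z_i$ is a vertex, then $\sup_\beta L_n(\beta)\ge W(Y_i)$. If $\tilde\beta$ is a stationary point of $L_n$, then $L_n(\tilde\beta)=\sum_jW\{\mu_j(\tilde\beta)\}$.*

A fitted root is therefore not the global maximizer if some vertex has $W(Y_i)>\sum_jW\{\mu_j(\tilde\beta)\}$, which can be checked from the data. Since $L_n(\beta_0)\approx n\Delta$, two things matter: how many vertices there are, and how often $W(Y)$ is of order $n$.

Let $N(n)$ be the expected number of vertices. With $z$ ranging over its support, define

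$$
\overline T(u)=\sup_z\mathbb P\{W(Y)>u\mid z\},\qquad \underline T(u)=\inf_z\mathbb P\{W(Y)>u\mid z\}.
$$

**Assumption D.** The vector $z$ has a bounded density and bounded support, and $N(n)\asymp n^a(\log n)^b$ for some $a\in[0,1)$ and $b\ge0$.

By Bárány and Larman (1988) and the identity of Efron (1965), the uniform distribution on a convex polytope has $N(n)\asymp(\log n)^{d-1}$. On a convex body with smooth, positively curved boundary it has $N(n)\asymp n^{(d-1)/(d+1)}$.

Groups of observations can also create spurious modes. The mixture representation of Bregman losses (Ehm et al., 2016) takes here the form

$$
L_n(\beta)=\int_{\mathcal M}\ \sum_{i:\,x_i^\top\beta\le g(t)}(t-Y_i)\ \frac{dt}{V(t)}, \tag{3}
$$

so every half-space with a low average response is a threat. The next section shows that the vertices nevertheless decide the outcome.

## 4. Asymptotic properties

We begin with the sufficient conditions. All theorems and propositions are proved in the Appendix.

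**Theorem 1.** *Under Assumption D, the Bernstein–von Mises property holds in probability if*

$$
N(n)\,\overline T(n)\to0, \tag{4}
$$

*and almost surely if*

$$
\sum_n\frac{N(n)\,\overline T(n)}{n}<\infty . \tag{5}
$$

*In either case, $\sqrt n(\hat\beta-\beta_0)$ converges in distribution to $\mathcal N(0,\psi_0J^{-1})$.*

For $\psi=\psi_0$ the two normal limits agree, so equal-tailed credible intervals have correct asymptotic coverage.

Wald's condition is $\mathbb E\,W(Y)<\infty$. It corresponds to (5) with $N(n)=n$, as though every observation were a vertex. Its usual refinement asks only that $\mathbb E\sup_\beta L_k(\beta)<\infty$ for some $k$, but this gains nothing here. Indeed, Proposition 1 bounds that expectation below by $k^{-1}N(k)\int_0^\infty\underline T(u)\,du$.

### 4.1 Necessity of the conditions

A converse requires a prior that does not exclude steep slopes. We say that the prior is of *Student type* if $p(\beta)\ge c(1+|\beta|)^{-C}$, and of *Gaussian type* if $p(\beta)\ge c\exp(-|\beta|^C)$, for some $c,C>0$. The second class contains the first, as well as every nondegenerate normal prior.

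For a bounded Borel set $B$, define the escape event

$$
F_n(B)=\Big\{\Pi_n(B)\le e^{-n}\ \text{ and }\ \sup_BL_n<\sup_{\mathbb R^{d+1}}L_n\Big\}.
$$

**Theorem 2.** *Suppose Assumption D holds. Put $u_n=An$ for a prior of Student type, or $u_n=n^A$ for a prior of Gaussian type, where $A$ is a sufficiently large constant. Let $\nu_n=N(n)\,\underline T(u_n)$. There is $c>0$ such that, for every bounded $B$:*

1. *$\mathbb P\{F_n(B)\}\ge c\min(1,\nu_n)-o(1)$;*
2. *if $\nu_n\to\infty$, then $\mathbb P\{F_n(B)\}\to1$;*
3. *if $\sum_n\nu_n/n=\infty$, then almost surely $F_n(B)$ occurs infinitely often.*

Conditions (4) and (5) are unaffected when the argument of $\overline T$ is multiplied by a constant. The two theorems therefore combine into a criterion.

**Corollary 1.** *Suppose Assumption D holds, the prior is of Student type, and $\overline T(u)\le C\,\underline T(u/C)$ for some $C$ and all large $u$. Then each of the following is equivalent to (4) when understood in probability, and to (5) when understood almost surely:*

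- *consistency of $\Pi_n$;*
- *existence and consistency of $\hat\beta$;*
- *the Bernstein–von Mises property.*

### 4.2 Gaussian covariates

Consider the exponential model with location-scale errors,

$$
Y=\mu_0(z)+\{\psi_0e^{\mu_0(z)}\}^{1/2}\varepsilon, \tag{6}
$$

where $\varepsilon$ is independent of $z$ and has mean zero and variance one. With unbounded covariates, the most negative responses occur where the mean is largest. The quasi-posterior fits one of them and reverses the regression.

**Theorem 3.** *In model (6), with or without an intercept, let $z\sim\mathcal N(0,I_d)$, $\theta_0\ne0$, and $\mathbb E\,e^{c|\varepsilon|}<\infty$ for some $c>0$. Let the prior be of Gaussian type. For $M,\zeta>0$, put*

$$
G=\left\{\beta:\ |\theta|>M,\ \ \left|\frac{\theta}{|\theta|}+\frac{\theta_0}{|\theta_0|}\right|<\zeta\right\}.
$$

*If $d\ge2$, then $\mathbb P\{\Pi_n(G)\ge1-e^{-n}\}\to1$. If $d=1$, the lower limit of this probability is at least $\mathbb P(\varepsilon<0)$.*

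For $d\ge2$, every nonzero slope thus receives the wrong sign with quasi-posterior probability tending to one. The coverage of its equal-tailed credible interval tends to zero. This happens for Gaussian and even bounded errors, and for every value of $\psi$.

### 4.3 Restoring frequentist coverage

The failure can be removed by freezing the weights at a pilot estimate, as in the two-step estimator of Gouriéroux et al. (1984). Let $\Lambda(\eta)=\eta^2/2$ in the exponential model and $\Lambda(\eta)=e^\eta$ in the power model. Define

$$
L_n^\dagger(\beta)=\sum_{i=1}^n\frac{Y_ix_i^\top\beta-\Lambda(x_i^\top\beta)}{V(\tilde\mu_i)\,g'(\tilde\mu_i)},\qquad \tilde\mu_i=\mu_i(\tilde\beta),
$$

where $\tilde\beta$ maximizes the same sum without the denominators. The pilot is a least squares or Poisson fit, and $L_n^\dagger$ is concave.

**Proposition 2.** *Assume only (1) and $\mathbb E\,e^{c|z|}<\infty$ for all $c$. With $L_n^\dagger$ in place of $L_n$, the Bernstein–von Mises property holds almost surely, and the maximizer has the limiting distribution given in Theorem 1.*

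This covers all the designs above and loses no first-order efficiency. The price is that the loss depends on the data through the pilot.

## 5. Illustrations

### 5.1 Heteroscedastic continuous data with bounded covariates

Take model (6) with bounded covariates and a prior of Gaussian type. For some $C$ and all large $t$,

$$
\mathbb P(\varepsilon<-Ct)\le\underline T(e^t)\le\overline T(e^t)\le\mathbb P(\varepsilon<-t/C).
$$

When $N(n)\asymp(\log n)^{d-1}$, rescaling $t$ does not affect the conditions of Theorems 1 and 2, so they match exactly.

**Corollary 2.** *In this setting, let $z$ be uniform on a convex polytope in $\mathbb R^d$. Consistency and the Bernstein–von Mises property each hold*

- *in probability if and only if $t^{d-1}\,\mathbb P(\varepsilon<-t)\to0$;*
- *almost surely if and only if $\mathbb E\{\max(-\varepsilon,0)^d\}<\infty$.*

*Hence a finite error variance guarantees them in probability if and only if $d\le3$, and almost surely if and only if $d\le2$.*

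**Example 1 (Student errors).** Let $\varepsilon$ be a standardized $t_3$ variable and let $z$ be uniform on $[0,1]^d$.

| $d$ | Behaviour of the quasi-posterior |
|---|---|
| $1,2$ | asymptotically normal almost surely |
| $3$ | asymptotically normal in probability, but almost surely escapes infinitely often |
| $4$ | escapes with probability bounded away from zero |
| $\ge5$ | escapes with probability tending to one |

The shape of the design matters as well. If $z$ is uniform on a ball and $d\ge2$, then $N(n)$ grows like a power of $n$. Theorem 2 then gives escape with probability tending to one for Student errors with any number of degrees of freedom. The same errors can thus be harmless on a square and ruin inference on a disc.

### 5.2 Positive data with power variance

**Example 2.** In the power model, suppose that $\mathbb P(Y<y\mid z)\asymp y^{s}$ as $y\to0$, uniformly in $z$, for some $s>0$. Both tail functions are then of order $u^{-s/(\gamma-2)}$. For covariates uniform on a polytope, the quasi-posterior is always consistent. For covariates uniform on a ball and a prior of Student type, it is consistent if and only if

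$$
\frac{s}{\gamma-2}>\frac{d-1}{d+1}.
$$

### 5.3 The simulation model of Agnoletto et al.

Their Section 5.1 uses (6) with standard normal covariates and errors, $\beta_0=(-3,2,1.5,1)$, $\psi_0=2.5$ and $n=300$. Theorem 3 applies to this model for every prior of Gaussian type.

A rough calculation, which is not a proof, suggests that the effect is already present at that sample size. Reading the first coefficient as an intercept gives $\log(n\Delta)\approx12.3$. By Proposition 1, a vertex response below about $-12.3$ therefore beats the truth. At a point three standard deviations along $\theta_0$, the response has mean $5.1$ and standard deviation $20$, and about one sample in three contains a point that far out. A Markov chain that stays near the local mode at $\beta_0$ would not reveal this, which may explain the good coverage they report.

## 6. Discussion

For the two variance functions studied here, correct first and second moments control the quasi-posterior near the truth, but do not ensure that its mass is there. That depends on the lower tail of the response and on the number of vertices of the design. Proposition 1 gives a check that can expose the problem, and Proposition 2 gives a way to avoid it.

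The conditions match in the settings of Corollaries 1 and 2. A gap can remain when the lower tail varies sharply with the covariates, or when a light-tailed prior is combined with polynomial growth of $N(n)$. In the latter case the distances between the vertices should enter the criterion. We have also kept $d$ and $\psi$ fixed, and have not treated discrete covariates.

## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. Let $q_n(z)$ be the probability that a given point $z$ lies outside the convex hull of $z_1,\dots,z_n$, and let $\bar q_n=\mathbb E\,q_n(z)$. By exchangeability, $N(n)=n\bar q_{n-1}$.

### A.1 Proof of Proposition 1

Let $\varrho>0$ be the distance from $z_i$ to the hull of the other points. There is a unit vector $v$ with $v^\top(z_j-z_i)\ge\varrho$ for all $j\ne i$. Define $\beta^*$ by

$$
x^\top\beta^*=g(Y_i)+\varrho^{-1}\Big\{\max_jg(Y_j)-g(Y_i)\Big\}\,v^\top(z-z_i). \tag{7}
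$$

Then $\mu_i(\beta^*)=Y_i$ and $\mu_j(\beta^*)\ge Y_j$ for all $j$. By (2), $L_n(\beta^*)\ge W(Y_i)$.

In both models $W'$ is proportional to $1/(Vg')$. The equation $\partial L_n/\partial\alpha=0$ therefore reads $\sum_jW'(\mu_j)(Y_j-\mu_j)=0$, and (2) gives the second claim. ∎

### A.2 Proof of Theorem 1

We use the following deterministic result, which holds equally along a subsequence.

**Lemma 1 (Miller, 2021, Theorem 5).** *Let $f_n\to f$ pointwise on $\mathbb R^{d+1}$. Suppose that the $f_n$ have continuous, uniformly bounded third derivatives on a bounded open set $E\ni\beta_0$, and that $f''(\beta_0)$ is positive definite. Assume one of the following:*

*(a) for some compact neighbourhood $E'\subset E$ of $\beta_0$, $f>f(\beta_0)$ on $E'\setminus\{\beta_0\}$ and $\liminf_n\inf_{\beta\notin E'}f_n(\beta)>f(\beta_0)$;*

*(b) each $f_n$ is convex and $f'(\beta_0)=0$.*

*Then there are $\beta_n\to\beta_0$ with $f_n'(\beta_n)=0$ for large $n$. Under the density proportional to $pe^{-nf_n}$, the law of $\sqrt n(\beta-\beta_n)$ converges in total variation to $\mathcal N\{0,f''(\beta_0)^{-1}\}$.*

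**Step 1: reduction to half-spaces.** Fix $t_0\in\mathcal M$ with $t_0<\inf_z\mu_0(z)$, and split the integral (3) at $t_0$.

Half-spaces form a Vapnik–Chervonenkis class and $\mathbb E|Y|<\infty$. Hence the sample means of $1_H(z)$ and $Y1_H(z)$ converge almost surely, uniformly over closed half-spaces $H$. Also $\int_{t_0}^\infty(1+|t|)\,dt/V(t)<\infty$. The part of $L_n(\beta)/n$ coming from $t\ge t_0$ therefore converges almost surely, uniformly over all $\beta$, to

$$
\Delta-\mathbb E\int_{\mu_0(z)}^{\max\{g^{-1}(x^\top\beta),\,t_0\}}\frac{t-\mu_0(z)}{V(t)}\,dt .
$$

The subtracted term is continuous, positive for $\beta\ne\beta_0$, and nondecreasing along rays from $\beta_0$. It is thus at least some $c_r>0$ on $\{|\beta-\beta_0|\ge r\}$.

The part of $L_n(\beta)$ coming from $t<t_0$ is at most

$$
R_n=\int_{t\in\mathcal M,\ t<t_0}\ \max_H\sum_{i\le n:\,z_i\in H}(t-Y_i)\ \frac{dt}{V(t)} .
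$$

Consequently, almost surely,

$$
\sup_{|\beta-\beta_0|\ge r}L_n(\beta)/n\le\Delta-c_r+R_n/n+o(1). \tag{8}
$$

Steps 2–5 show that $R_n/n\to0$, in probability under (4) and almost surely under (5).

**Step 2: large half-spaces.** Write $|H|$ for the number of sample points in $H$, and $\bar Y_H$ for their mean response. The residuals $e_i=Y_i-\mu_0(z_i)$ have bounded conditional variances. Hence $\max_{i\le n}|e_i|\le\sqrt n$ for all large $n$, almost surely, and truncation at $\sqrt n$ changes their conditional means by $O(n^{-1/2})$.

Condition on the covariates and fix $\delta>0$. By Bernstein's inequality, the average of the truncated residuals over a given set of more than $n^{2/3}$ points is below $-\delta$ with probability at most $\exp(-cn^{1/6})$, for large $n$. Half-spaces cut out at most $(n+1)^{d+1}$ sets. By the Borel–Cantelli lemma, almost surely for large $n$, we have $\bar Y_H\ge t_0$ whenever $|H|>n^{2/3}$. Such half-spaces contribute nothing to $R_n$.

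Fix an integer $K$ with $K^{1/4}\ge6(9d+19)$. Let $y_n'$ and $y_n''$ be the minima of $\bar Y_H$ over $1\le|H|\le K$ and over $|H|>K$, respectively. Since $\int_{\mathcal M}(t-y)_+\,dt/V(t)=W(y)$, almost surely for large $n$,

$$
R_n\le K\,W(y_n')+n^{2/3}\,W(y_n''). \tag{9}
$$

**Step 3: small half-spaces.** From here to the end of Step 5, $n$ is a power of two, and we treat all sample sizes $m\in[n,2n]$ at once.

Let $D_k$ be the set of indices $i\le2n$ such that some closed half-space contains $z_i$ and at most $k$ of the points $z_l$ with $l\le n$, $l\ne i$. If a half-space contains $k$ of the first $m$ points, then all their indices belong to $D_k$. We claim that

$$
\mathbb E|D_k|\le CkN(n),\qquad k\ge1. \tag{10}
$$

This is trivial for $k>n/8$. For $k\le n/8$ we use the subsampling argument of Clarkson and Shor (1989). Draw $r=\lfloor n/(4k)\rfloor$ indices at random without replacement from $\{1,\dots,n\}\setminus\{i\}$. If $i\in D_k$, the drawn points all avoid the corresponding half-space with probability at least $1-kr/(n-1)\ge1/2$. In that case $z_i$ lies outside their hull. Thus $\mathbb P(i\in D_k)\le2\bar q_r\le CkN(n)/n$, which proves (10).

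The set $D_K$ depends only on the covariates, and $W(y_m')\le\max_{i\in D_K}W(Y_i)$. So, for every $\delta>0$,

$$
\mathbb P\Big\{\max_{n\le m\le2n}W(y_m')>\delta n\Big\}\le CN(n)\,\overline T(\delta n). \tag{11}
$$

**Step 4: intermediate half-spaces.** Define $t_n<s_n$ by $W(t_n)=n^{1/4}$ and $W(s_n)=n^{1/8}$. Put

$$
\xi_i=\frac{(s_n-Y_i)_+}{s_n-t_n},\qquad \tau=\overline T(n^{1/8}).
$$

If $W(y_m'')>n^{1/4}$, then some set $I=\{i\le m:z_i\in H\}$ of size $k>K$ has $\sum_{i\in I}\xi_i>k$. This has probability zero if $\tau=0$, so assume $\tau>0$.

Since $\overline T$ is monotone, (5) implies (4). Under (4) and Assumption D we have $N(n)^{1/8}\tau\to0$. Hence $\tau\to0$, and $N(n)\le\tau^{-8}$ for large $n$.

The variable $\xi_i$ vanishes unless $W(Y_i)>n^{1/8}$. For large $n$ it is at most $2$ in the power model, and at most $8|Y_i|/\log n$ in the exponential model. In both cases the Cauchy–Schwarz inequality gives $\mathbb E(\xi_i\mid z_i)\le C\tau^{1/2}$.

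By (10) and Markov's inequality, outside an event of probability at most $C\tau$,

$$
|D_k|\le k^3N(n)/\tau\le k^3\tau^{-9}\qquad\text{for all }k.
$$

Condition on covariates with this property. A set $I$ of size $k$ is cut from $D_k$ by a half-space and a threshold on the index. There are therefore at most $(|D_k|+1)^{d+2}$ such sets.

A sum of independent $[0,1]$-valued variables with total mean at most $\omega$ exceeds $y$ with probability at most $(e\omega/y)^y$. Apply this with $y=k^{1/4}$ to the variables $\min(\xi_i,k^{3/4})/k^{3/4}$. For each $I$, the conditional probability that $\sum_{i\in I}\min(\xi_i,k^{3/4})>k$ is at most $(C\tau^{1/2})^{k^{1/4}}\le\tau^{k^{1/4}/3}$, for large $n$. By the choice of $K$, the union bound is at most

$$
\sum_{k>K}(2k^3\tau^{-9})^{d+2}\,\tau^{k^{1/4}/3}\le\tau\sum_{k>K}(2k^3)^{d+2}\,2^{-k^{1/4}/6}\le C\tau .
$$

It follows that

$$
\mathbb P\Big\{\max_{n\le m\le2n}W(y_m'')>n^{1/4}\Big\}\le C\,\overline T(n^{1/8})+\Omega_n, \tag{12}
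$$

where $\Omega_n$ is the probability that $\xi_i>k^{3/4}$ for some $k>K$ and some $i\in D_k$.

**Step 5: the truncation error.** In the power model, $\Omega_n=0$ for large $n$. In the exponential model, put

$$
\lambda=\log n,\qquad \varphi(t)=e^{at}t^b,\qquad S(t)=\overline T(e^t)=\sup_z\mathbb P(Y<-t\mid z).
$$

Condition (4) says that $\varphi(t)S(t)\to0$, and (5) says that $\int^\infty\varphi S<\infty$.

If $2^lK<k\le2^{l+1}K$ and $\xi_i>k^{3/4}$, then $-Y_i>k^{3/4}\lambda/8\ge2^{3l/4}\lambda$. By (10),

$$
\Omega_n\le C\varphi(\lambda)\sum_{l\ge0}2^l\,S(2^{3l/4}\lambda). \tag{13}
$$

Chebyshev's inequality gives $S(t)\le Ct^{-2}$, so $\Omega_n\le C\lambda^{b-2}$ when $a=0$.

Assume (4). If $a=0$ and $b<3/2$, the last bound tends to zero. Otherwise $\varphi(\rho t)\ge\rho^{3/2}\varphi(t)$ for all $\rho\ge1$ and all large $t$. Then (13) gives

$$
\Omega_n\le C\sum_{l\ge0}2^{-l/8}\,\sup_{t\ge\lambda}\varphi(t)S(t)\to0 .
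$$

Assume (5). If $a=0$ and $b<1/2$, the bound $C\lambda^{b-2}$ is summable over powers of two. Otherwise $\varphi(\rho t)\ge\rho^{1/2}\varphi(t)$ for all $\rho\ge1$ and all $t$ beyond some $t_1\ge1$. As $S$ is monotone, for a fixed large $j_0$,

$$
\sum_{j\ge j_0}\varphi(j\log2)\,S(\rho j\log2)\le C\int_{t_1}^\infty\varphi(t)S(\rho t)\,dt\le C\rho^{-3/2}\int_{t_1}^\infty\varphi S .
$$

Taking $\rho=2^{3l/4}$ in (13) gives $\sum_{j\ge j_0}\Omega_{2^j}\le C\sum_l2^{-l/8}<\infty$.

The right-hand sides of (11) and (12) thus tend to zero under (4), and are summable over powers of two under (5). Outside the two exceptional events, (9) gives $R_m\le K\delta n+2n^{11/12}$ for all $m\in[n,2n]$. Since $\delta$ is arbitrary and $K$ does not depend on it, $R_n/n\to0$ in the required sense.

**Step 6: conclusion.** Take $f_n=-L_n/(n\psi)$. Almost surely, $f_n$ and its first three derivatives converge uniformly on compact sets. The limit $f$ has the unique minimizer $\beta_0$, with $f(\beta_0)=-\Delta/\psi$ and $f''(\beta_0)=J/\psi$.

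Whenever $R_n/n\to0$, inequality (8) verifies condition (a) of Lemma 1. For large $n$, $f_n$ is strictly convex on a fixed ball around $\beta_0$. By (8), the point $\beta_n$ is then the unique global maximizer of $L_n$. This proves the almost sure statement. Under (4), every subsequence has a further subsequence along which $R_n/n\to0$ almost surely, and the statement in probability follows.

Finally, $\nabla L_n(\beta_0)$ is a sum of independent, identically distributed centred vectors with covariance $\psi_0J$. The central limit theorem and a Taylor expansion of $\nabla L_n(\hat\beta)=0$ give the limit of $\sqrt n(\hat\beta-\beta_0)$. ∎

### A.3 Proof of Theorem 2

**Step 1: one vertex forces escape.** For a convex subset of a fixed ball, the points at distance in $(0,\varrho)$ from it have volume at most $C\varrho$ when $\varrho\le1$. The density of $z$ is bounded, so the probability that some vertex lies within $n^{-3}$ of the hull of the other points is $O(n^{-2})$. By the Borel–Cantelli lemma and the uniform law of large numbers on $B$, the following hold almost surely for large $n$:

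- every vertex is at distance at least $n^{-3}$ from the hull of the other points;
- $\max_{j\le n}Y_j\le n$;
- $\sup_BL_n\le(\Delta+1)n$.

Suppose in addition that a vertex $z_i$ has $w=W(Y_i)>u_n$. Then $|g(Y_i)|\le C\log w$, and the vector in (7) satisfies $|\beta^*|\le Cn^4\log w$. Raise its intercept by $1/2$, and consider the ball of radius $1/(2\sup|x|)$ around the resulting point. On this ball, $\mu_j\ge Y_j$ for all $j$ and $g(\mu_i)\le g(Y_i)+1$. By (2), $L_n\ge e^{-\kappa}w$ there.

Minus the logarithm of the prior mass of the ball is $O(\log n+\log\log w)$ for a prior of Student type, and $O\{(n^4\log w)^C\}$ for a prior of Gaussian type. If $A$ is large, this is $o(w)$ in both cases, uniformly in $w>u_n$. Hence

$$
\Pi_n(B)\le\exp\left\{\frac{(\Delta+1)n}{\psi}-\frac{e^{-\kappa}w}{2\psi}\right\}\le e^{-n},
$$

for a choice of $A$ that does not depend on $B$. Also $e^{-\kappa}w>(\Delta+1)n$, so $F_n(B)$ occurs.

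**Step 2: a region of likely vertices.** Fix $\delta\in(0,1/4]$ and let $\mathcal A_n=\{z:q_n(z)\ge1-\delta\}$. Splitting a sample into $r$ groups shows that $q_{rn}(z)\le q_n(z)^r$. Therefore

$$
\bar q_{rn}\le\mathbb P(z\in\mathcal A_n)+(1-\delta)^{r-1}\bar q_n .
$$

Assumption D gives $\bar q_{rn}\ge c\,\bar q_n/r$, with $c$ independent of $r$ and $n$. Choosing $r$ large yields $\mathbb P(z\in\mathcal A_n)\ge c_\delta N(n)/n$.

**Step 3: finding the vertex.** Represent $Y_i$ as the conditional quantile of order $U_i$ given $z_i$, where the $U_i$ are independent uniform variables, independent of the covariates. If $U_i<\underline T(u_n)$, then $W(Y_i)>u_n$.

Choose $\pi_n\le\underline T(u_n)$, and call $i\in(n/2,n]$ a *candidate* if $z_i\in\mathcal A_n$ and $U_i<\pi_n$. The number $X_n$ of candidates is binomial. By the choice of $\pi_n$, its mean $\lambda_n$ can be given any value in $[0,c_\delta\nu_n/2]$. The number $X_n'$ of candidates that are not vertices has mean at most $\delta\lambda_n$. On the event $E_n=\{X_n>X_n'\}$, some vertex has $W(Y_i)>u_n$, so Step 1 applies.

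Take $\delta=1/4$ and $\lambda_n=\min(1,c_\delta\nu_n/2)$. Then

$$
\mathbb P(E_n)\ge1-e^{-\lambda_n}-\lambda_n/4\ge\lambda_n/4,
$$

which proves part 1.

If $\nu_n\to\infty$, take instead $\lambda_n=c_\delta\nu_n/2$. The inequalities of Chebyshev and Markov, applied at the level $\lambda_n/2$, give $\mathbb P(E_n)\ge1-4/\lambda_n-2\delta$. Since $\delta$ is arbitrary, part 2 follows.

For part 3, return to the first choice and let $n$ run over powers of two. Then $\sum\mathbb P(E_n)=\infty$. The variables $X_n$ involve disjoint observations, so for $n\ne m$,

$$
\mathbb P(E_n\cap E_m)\le\mathbb P(X_n\ge1)\,\mathbb P(X_m\ge1)\le\lambda_n\lambda_m\le16\,\mathbb P(E_n)\,\mathbb P(E_m).
$$

By the lemma of Kochen and Stone (1964), these two facts imply that $E_n$ occurs infinitely often with probability at least $1/16$. The event that $F_n(B)$ occurs infinitely often is invariant under finite permutations of the observations. By the Hewitt–Savage law, it has probability one. ∎

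### A.4 Proof of Theorem 3

We may assume $\zeta\le1$. Put

$$
R=(2\log n)^{1/2},\qquad h=|\theta_0|/2,\qquad v=\theta_0/|\theta_0|,\qquad \chi=\zeta^2/4,\qquad \delta=\chi^2/9 .
$$

Unless stated otherwise, assertions about the sample hold with probability tending to one.

We use three standard facts on Gaussian extremes. First, $\max_i|z_i|/R\to1$ in probability. Second, for a fixed unit vector $u$, $\max_iu^\top z_i/R\to1$ in probability. Third, $R$ times the gap between the two largest values of $u^\top z_i$ has an exponential limit law. Since $\max_i|\varepsilon_i|=O(\log n)$, we also have $\max_i|Y_i|\le e^{2hR}=n^{o(1)}$.

**Lower bound for the normalizing constant.** Let $d\ge2$, and choose $r$ distinct unit vectors $u$ with $u^\top v>1-\delta/2$. For each of them, the sample point that maximizes $u^\top z_i$ satisfies $z_i/R\to u$. These $r$ points are therefore distinct, and each has $v^\top z_i\ge(1-\delta/2)R$.

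Choose $c>0$ with $\pi=\mathbb P(\varepsilon<-c)>0$. With probability at least $1-(1-\pi)^r-o(1)$, one of these points has $\varepsilon_i<-c$, and then

$$
-Y_i\ge e^{(1-\delta)hR}. \tag{14}
$$

Here $r$ can be arbitrarily large. If $d=1$, we take $r=1$ and $u=v$, and $\pi$ can be arbitrarily close to $\mathbb P(\varepsilon<0)$. It remains to show that (14) implies $\Pi_n(G)\ge1-e^{-n}$.

Let $w=e^{-Y_i}$, which by (14) exceeds every power of $n$. Let $u$ be the direction that selected $z_i$, and set $\theta^*=Y_iu/(u^\top z_i)$. For $j\ne i$ we have $u^\top z_j\le(1-R^{-3})u^\top z_i$. Hence

$$
\theta^{*\top}z_i=Y_i,\qquad \theta^{*\top}z_j\ge Y_i+|Y_i|R^{-3}\quad(j\ne i).
$$

Consider the ball of radius $1/n$ around the parameter with slope $\theta^*$ and zero intercept. On it every linear predictor changes by $o(1)$, and $|\mu_j-Y_j+1|\le n$ for all $j$. Since $Q(y,\mu)=(\mu-y+1)e^{-\mu}$, on this ball

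$$
L_n\ge\{1-o(1)\}w-n^2w\exp(1-|Y_i|R^{-3})\ge w/2 .
$$

The ball has prior mass at least $\exp(-n^C)$. The normalizing constant of $\Pi_n$ is therefore at least $\exp\{w/(3\psi)\}$.

**Upper bound outside $G$.** For a slope $\theta$, define probability weights $\omega_j\propto e^{-\theta^\top z_j}$. The function $\alpha\mapsto L_n(\alpha,\theta)$ is maximized at $\alpha=\sum_j\omega_j(Y_j-\theta^\top z_j)$. Substituting this value gives

$$
\max_\alpha L_n(\alpha,\theta)=\exp\Big(-\sum_j\omega_j\log\omega_j-\sum_j\omega_jY_j\Big)\le n\exp\Big(\sum_j\omega_j|Y_j|\Big). \tag{15}
$$

This also bounds $L_n$ in the model without an intercept.

Let $I=\{j:v^\top z_j>(1-3\delta)R\}$. Then $\mathbb E|I|\le n^{6\delta}$, so $|I|\le n^{7\delta}\le n^{\chi/4}$. For $j\notin I$ we have $|Y_j|\le e^{(1-2\delta)hR}$. We claim that

$$
\omega_j\le n^{-\chi/2}\qquad\text{for all } j\in I\text{ and all }\beta\notin G. \tag{16}
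$$

If $|\theta|\le M$, this follows from $\omega_j\le e^{4MR}/n$. Otherwise $u=-\theta/|\theta|$ satisfies $|u-v|\ge\zeta$, that is, $u^\top v\le1-2\chi$. For $j\in I$,

$$
|z_j/R-v|^2\le(1+\delta)^2-2(1-3\delta)+1\le9\delta=\chi^2,
$$

and hence $u^\top z_j\le(1-\chi)R$.

Fix a finite $(\chi/4)$-net of the unit sphere. For each $u'$ in the net, the number of points with $u'^\top z_l\ge(1-\chi/2)R$ is binomial with mean $n^{\chi-\chi^2/4-o(1)}$, and so exceeds $n^{\chi/2}$. Take $u'$ nearest to $u$. Since $|z_l|\le2R$, all these points have $u^\top z_l\ge(1-\chi)R$, and hence weight at least $\omega_j$. This proves (16).

It follows that $\sum_{j\in I}\omega_j|Y_j|\le n^{-\chi/4}e^{2hR}\le1$. By (15) and (14),

$$
\sup_{\beta\notin G}L_n(\beta)\le n\exp\{1+e^{(1-2\delta)hR}\}=o(w).
$$

Therefore $\Pi_n(G^c)\le\exp\{-w/(4\psi)\}\le e^{-n}$. ∎

### A.5 Proof of Proposition 2

Let $M_n(\beta,\beta')$ denote $L_n^\dagger(\beta)/n$ with the pilot replaced by $\beta'$. On compact sets, its summands and their derivatives up to order three are bounded by $C(1+|Y|)e^{C|z|}$, which is square integrable. They therefore obey uniform laws of large numbers there, as do the unweighted summands.

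We have $\Lambda'=g^{-1}$. So, with or without weights, the limit is concave in $\beta$, with zero gradient and negative definite Hessian at $\beta_0$. Lemma 1(b), applied without weights, gives $\tilde\beta\to\beta_0$ almost surely. A Taylor expansion then gives $\tilde\beta-\beta_0=O_{\mathbb P}(n^{-1/2})$.

The limiting Hessian at $(\beta_0,\beta_0)$ is $-J$. Lemma 1(b) with $f_n=-M_n(\cdot,\tilde\beta)/\psi$ thus gives the Bernstein–von Mises property.

The mixed derivative $\nabla_{\beta'}\nabla_\beta M_n(\beta_0,\beta')$ has mean zero for every $\beta'$, so it tends to zero locally uniformly. Consequently,

$$
\sqrt n\,\nabla_\beta M_n(\beta_0,\tilde\beta)=\sqrt n\,\nabla_\beta M_n(\beta_0,\beta_0)+o_{\mathbb P}(1)=n^{-1/2}\nabla L_n(\beta_0)+o_{\mathbb P}(1).
$$

The limit law of the maximizer follows as in Step 6 of Section A.2. ∎
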